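# Nested Watchdogs: Beating the Worst Case of Pathsearch Damping for Mixed Complementarity Problems of Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed complementarity problems with a Lipschitz Jacobian whose normal map is globally bi-Lipschitz, with condition number at most $\kappa$. Damped Newton methods reach the region of quadratic convergence in $O(h)$ evaluations, where $h$ is the Kantorovich quantity of the starting point. We give a non-monotone scheme, built from nested watchdog tests on extrapolated points, that needs only $O(h^{1-1/(250\kappa^2)})$ evaluations in every dimension.

For $\kappa$ above an absolute constant and unrestricted dimension, we prove three further results. Every rule for choosing step lengths on the Newton path, monotone or not, needs $\Omega(h)$ iterations in the worst case. There are strongly monotone problems that a watchdog method solves in three iterations and on which every monotone pathsearch needs $\Omega(h)$. Finally, no deterministic method achieves an exponent below $1-\kappa^{-c}$, where $c>0$ is absolute. The optimal deterministic exponent is therefore $1-\kappa^{-\Theta(1)}$.

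## 1 Introduction

Far from a solution, Newton's method is usually stabilized by shortening its steps. For complementarity problems, Ralph [17] showed how to do this along a piecewise-linear Newton path. The PATH solver of Dirkse and Ferris [7] combines his pathsearch with two relaxations of monotone descent: the reference values of Grippo, Lampariello and Lucidi [9], and the watchdog technique [4].

For regular problems, damping costs $O(h)$ evaluations before quadratic convergence begins, with $h$ as in Definition 2 below; see Nesterov [14] and Polyak and Tremba [16] for smooth equations. Yudin and Gasnikov [20] recently proved this order optimal for systems whose Jacobian has uniformly full row rank. Shi and Wang [19] give a related lower bound. Those classes do not require a square Jacobian of bounded condition number.

Less is known about the gain from a better stabilization. Worst-case analyses of non-monotone methods, such as [3], recover the order known for monotone ones. Ding, Tran and Vicente [6], writing on direct search, ask when non-monotone acceptance has a provable advantage. The familiar examples of slow descent are badly scaled or ill-conditioned valleys [5, 10].

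This paper studies what stabilization can achieve when the condition number is held fixed.

**Definition 1 (MCP)** *Given $f:\mathbb R^n\to\mathbb R^n$ and a nonempty box $B=\{z\mid l\le z\le u\}$, possibly unbounded, find $z\in B$ with $f(z)^\top(z'-z)\ge0$ for all $z'\in B$.*

Let $\pi_B$ be the projection onto $B$. The solutions are the projections of the zeros of Robinson's normal map [18],
$$f_B(x):=f(\pi_B(x))+x-\pi_B(x).$$

**Definition 2** *The class $\mathcal P(\kappa,h)$ consists of the triples $(f,B,x^0)$, in any dimension, for which there are $K,L,U>0$ such that*

1. *$\nabla f$ is Lipschitz of modulus $K$;*
2. *$f_B$ is a bijection, Lipschitz of modulus $U$, and its inverse $G$ is Lipschitz of modulus $L$;*
3. *$LU\le\kappa$ and $KL^2\|f_B(x^0)\|\le h$.*

These are global, quantitative forms of assumptions (A1) and (A2) of [7], together with the bound $U$. The function $f$ need not be monotone or a gradient.

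**Example 3** *Systems of equations.* If $B=\mathbb R^n$, then $f_B=f$. Hadamard's theorem [15, Theorem 5.3.10] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Condition 2 therefore says that $\|\nabla f\|\le U$ and $\|\nabla f^{-1}\|\le L$ everywhere.

An *evaluation* returns $f$ and $\nabla f$ at one point. We count evaluations, not pivots, and methods may know $K$, $L$ and $U$. Our results are as follows.

- A nested watchdog scheme reaches the region of quadratic convergence in at most $16h^{1-1/(250\kappa^2)}$ evaluations after the first, on all of $\mathcal P(\kappa,h)$ (Theorem 6).
- For $\kappa$ above an absolute constant, the class contains a problem on which every sequence of step lengths needs $\Omega(h)$ iterations to halve the residual (Theorem 8(a)). It also contains a strongly monotone problem on which every monotone pathsearch needs $\Omega(h)$ iterations, while the watchdog method of [7] needs three if its step tolerance is large enough (Theorem 8(b)).
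- For large fixed $\kappa$, every deterministic method needs $\Omega(h^{1-\kappa^{-c}})$ evaluations (Theorem 11).

The lower bounds use systems of equations whose dimension grows with $h$.

Several ingredients have earlier sources. Our extrapolation is the secant predictor of continuation methods [1]. Its analysis uses the principle that a Lipschitz curve is nearly straight at most places and scales, due to Dorronsoro [8] and Jones [11]. Theorem 11 uses the resisting oracle of Nemirovski and Yudin [13] and a version of the zero-chain property of Carmon et al. [2]. The work there lies in constructing a long chain that is invertible and whose condition number does not grow with its length.

Section 2 describes the scheme and Section 3 bounds its cost. Section 4 treats pathsearch methods, Section 5 treats arbitrary methods, and Section 6 concludes.

Norms are Euclidean unless indicated, and $t_+=\max\{t,0\}$. An absolute constant depends on no parameter, in particular not on the dimension.

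## 2 The nested watchdog scheme

Throughout this section and the next, the problem lies in $\mathcal P(\kappa,h)$ and
$$r:=\frac1{4KL^2}.$$

### 2.1 Approximation and path generation

As in [7, 17], we linearize $f$ and keep the projection. With $z=\pi_B(x)$ and $z'=\pi_B(x')$, put
$$A_x(x'):=f(z)+\nabla f(z)(z'-z)+x'-z'.$$
The *Newton path from $x$ toward $y$* is a continuous map $p$, defined on an initial part of $[0,1]$, with
$$p(0)=x,\qquad A_x(p(t))=(1-t)f_B(x)+ty.$$
The path of [7] is the case $y=0$. Another target only shifts $f$ by a constant, so the same pivoting procedure applies. The following local estimate is standard.

**Lemma 4** *Let $e=\|f_B(x)-y\|>0$ and $\bar t=\min\{1,r/e\}$. The Newton path from $x$ toward $y$ exists and is unique on $[0,\bar t]$, and there*
$$\|f_B(p(t))-y\|\le(1-t)e+\frac{t^2e^2}{2r}.\tag{1}$$

**Proof** Put $\mathcal E=f_B-A_x$ and $y_t=(1-t)f_B(x)+ty$. Since $\pi_B$ is nonexpansive, $\|\mathcal E(x')\|\le\frac K2\|x'-x\|^2$. Also, $\mathcal E$ is Lipschitz of modulus $1/(2L)$ on the ball of radius $2Lr=1/(2KL)$ about $x$.

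For $t\le\bar t$, the map $x'\mapsto G(y_t+\mathcal E(x'))$ is thus a contraction of that ball into itself, of modulus $1/2$. Its fixed point $p(t)$ is the only solution of $A_x(x')=y_t$ in the ball. It is continuous in $t$ and satisfies $\|p(t)-x\|\le2Lte$. In particular it is interior for $t<\bar t$, which gives uniqueness of the path. Finally, $f_B(p(t))=y_t+\mathcal E(p(t))$ gives (1). □

### 2.2 Pathsearch damping

A *damped step toward $y$* replaces $x$ by $p(\bar t)$. By (1), it lowers $e$ by at least $r/2$ when $e>r$. Hence at most $2e/r$ damped steps bring the residual down to $r$. For $0<\epsilon\le r$, a further $\lceil\log_2\log_2(2r/\epsilon)\rceil$ full steps bring it down to $\epsilon$. Since $\|f_B(x^0)\|/r\le4h$, this is the classical $O(h)$ bound.

**Definition 5** *A* pathsearch method *produces iterates $x^0,x^1,\dots$, each of which, after the first, lies on the Newton path toward $0$ from some earlier iterate.*

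The step lengths may be chosen in any way, even with full knowledge of $f$. The definition includes undamped Newton, Ralph's method, and Algorithm PATH of [7] with any parameters.

### 2.3 Nested stabilization

The new scheme first solves the problem halfway and keeps the result as a check point. It then repeats the whole displacement in one jump. If the jump fails a test, the scheme returns to the check point. Both halves are treated recursively, so a watchdog operates at every scale.

**Algorithm NEST$(x,y)$**

1) If $\|f_B(x)-y\|\le8r$, take damped steps toward $y$ until the residual is at most $r$, and return the point reached.

2) [Check point] Set $\bar y=\frac12(f_B(x)+y)$ and $x_1=\mathrm{NEST}(x,\bar y)$.

3) [Jump] Set $x_2=2x_1-x$ and evaluate $f_B(x_2)$.

4) [Watchdog] If $\|f_B(x_2)-y\|\le\frac14\|f_B(x)-y\|$, return $\mathrm{NEST}(x_2,y)$. Otherwise return $\mathrm{NEST}(x_1,y)$.

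To solve the MCP, call $\mathrm{NEST}(x^0,0)$ and continue with full Newton steps. The scheme uses $r$ but not $\kappa$. Its tests refer to intermediate targets, so $\|f_B\|$ need not decrease from one iterate to the next.

## 3 A global complexity result

A failed jump shows that the curve $G(y_t)$ bends. The proof below charges each failure to the energy of this curve, which is bounded because $G$ is Lipschitz.

**Theorem 6** *Let $\gamma=1/(250\kappa^2)$. On every problem in $\mathcal P(\kappa,h)$, the call $\mathrm{NEST}(x^0,0)$ returns a point with $\|f_B\|\le r$ after at most $16h^{1-\gamma}$ evaluations beyond the one at $x^0$.*

**Proof** Associate with a call $\mathrm{NEST}(x,y)$ its size and its chord,
$$R=\frac{\|f_B(x)-y\|}{r},\qquad \Delta=\frac{G(y)-x}{Lr}.$$
Then $\|\Delta\|\le R$. The cost of the call is its number of new evaluations.

If $R>8$, the first subcall has size $R/2$. Provided that it returns a residual of at most $r$, the second has size at most $R/2+1\le5R/8$. By induction, every call terminates with residual at most $r$. The same induction bounds the cost by $\max\{2R,3R-4\}$, since for $R>8$
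$$1+(3R/2-4)+\big(3(R/2+1)-4\big)=3R-4.$$
In particular, the cost never exceeds $3R$.

Now put $\alpha=1-\gamma$ and
$$W(R,\Delta)=R^\alpha-\tfrac15R^{\alpha-2}\|\Delta\|^2,\qquad W(0,0)=0.$$
Thus $\frac45R^\alpha\le W\le R^\alpha$. We prove by induction on the recursion that the cost is at most $4W(R,\Delta)$. This suffices, because the first call has $R\le4h$.

Let $R_*=4/\gamma=1000\kappa^2$. Since $\kappa\ge1$, we have $R_*^\gamma\le1000^{1/250}<1.03$. If $R\le R_*$, the cost is at most $3R\le3.09R^\alpha\le4W$. Assume from now on that $R>R_*$.

If the jump is accepted, the cost is at most
$$1+4(2^{-\alpha}+4^{-\alpha})R^\alpha\le1+3.04R^\alpha\le3.2R^\alpha\le4W.$$

Suppose that it is rejected. Write $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=\frac{G(\bar y)-x}{Lr},\qquad\Delta_2=\frac{G(y)-G(\bar y)}{Lr}.$$
Both vectors have norm at most $R/2$. Since $\|x_1-G(\bar y)\|\le Lr$, rejection implies
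$$\frac R4<\frac Ur\|2x_1-x-G(y)\|\le\kappa\big(\|\Delta_1-\Delta_2\|+2\big).$$
Hence $\|\Delta_1-\Delta_2\|\ge R/(5\kappa)$. By the parallelogram law,
$$\begin{aligned}
W(R/2,\Delta_1)+W(R/2,\Delta_2)&=2^\gamma\Big(W(R,\Delta)-\tfrac15R^{\alpha-2}\|\Delta_1-\Delta_2\|^2\Big)\\
&\le(1+\gamma)\big(W(R,\Delta)-2\gamma R^\alpha\big)\\
&\le W(R,\Delta)-\gamma R^\alpha.
\end{aligned}\tag{2}$$

The first subcall has data $(R/2,\Delta_1)$. The size and chord of the second differ from $R/2$ and $\Delta_2$ by at most $1$ each. On the convex cone $\|\Delta\|\le R$,
$$|\partial_RW|\le1.2R^{\alpha-1},\qquad\|\nabla_\Delta W\|\le0.4R^{\alpha-1}.$$
Along the segment joining the two pairs of data, the size stays above $R/4$. The value of $W$ for the second subcall therefore exceeds $W(R/2,\Delta_2)$ by at most $2R^{\alpha-1}\le\gamma R^\alpha/2$.

By (2), the cost is at most $1+4W(R,\Delta)-2\gamma R^\alpha$. Since $2\gamma R^\alpha\ge8R_*^{-\gamma}>1$, the induction is complete. □

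## 4 The limits of pathsearch damping

We next show that step lengths alone cannot give the bound of Theorem 6. In the construction, the Newton direction always has a large component along a fresh coordinate. A long step overshoots in that coordinate and incurs a penalty, and removing the penalty costs more than the step gained.

### 4.1 A triangular map

Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes outside $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Write $\langle t\rangle=\sqrt{1+t^2}$. For $j=0,\dots,m$, define
$$g_j(\tau)=720\int_{-\infty}^{\tau-j}\phi,\qquad 
P(\tau,y)=\log\Big(1+\sum_{j=0}^m\cosh(y_j)\,e^{-120\langle\tau-j\rangle}\Big).$$
For $x=(\tau,v,\xi)\in\mathbb R\times\mathbb R^{m+1}\times\mathbb R$, put
$$F(x)=(\tau,y,s),\qquad y=v-g(\tau),\qquad s=\xi+P(\tau,y).$$

At most two components of $g$ have a nonzero derivative at any $\tau$. The function $P$ is the logarithm of a sum of exponentials of functions with bounded gradients and Hessians. Its gradient is an average of those gradients, and its Hessian is an average of those Hessians plus a covariance of the gradients. Thus the first and second derivatives of $F$, and of its explicit inverse, are bounded independently of $m$.

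Our problems have the form $f=\Theta\circ F$, where $\Theta$ is a diffeomorphism that acts on $(\tau,s)$ and leaves $y$ unchanged. Write the Newton direction of $\Theta$ as $(d_\tau,-y,d_s)$. For a step of length $t\in[0,1]$, put
$$T=td_\tau,\qquad\theta=t\,\nabla_yP^\top y.$$
The Newton step for $f$ then gives
$$\begin{aligned}
\tau^+&=\tau+T,\\
y^+&=(1-t)y+g(\tau)+Tg'(\tau)-g(\tau+T),\\
\xi^+&=\xi+td_s-TP_\tau+\theta.
\end{aligned}\tag{3}$$

**Lemma 7** *Let $\Psi=\xi+P/4-15\tau$. Suppose that $0\le\tau\le m$, $d_\tau\ge0$, $d_s\ge-15d_\tau$, and*
$$|y_j|\le720(\tau-j+1)_+\quad\text{for all }j.\tag{4}$$
*Then, for every $t\in[0,1]$, the new point satisfies (4) and $\Psi^+\ge\Psi-C_0$, where $C_0\ge1$ is absolute.*

**Proof** We have $0\le g_j'\le720$, with $g_j'=0$ to the left of $j-1$. Hence
$$|g_j(\tau)+Tg_j'(\tau)-g_j(\tau+T)|\le720\big[(\tau+T-j+1)_+-(\tau-j+1)_+\big],$$
and (4) is preserved.

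Let $w_j=e^{-P}\cosh(y_j)e^{-120\langle\tau-j\rangle}$, so that
$$\theta=t\sum_jw_jy_j\tanh y_j\ge0.$$
Call $j$ *old* if $\tau-j\ge1$. By (4), the other indices have $|y_j|\le1440$. Together with the constant term, they contribute at most $S:=1+\cosh1440$ to $e^P$.

Suppose first that $e^P\ge10S$. The old indices then have total weight at least $0.9$, and
$$-P_\tau=120\sum_jw_j\frac{\tau-j}{\langle\tau-j\rangle}\ge120\Big(\frac{0.9}{\sqrt2}-0.1\Big)\ge60.$$
For old $j$, (3) gives $y_j^+=(1-t)y_j$. Convexity of $\log\cosh$ therefore yields
$$e^{P^+-P}\ge e^{-120T}\sum_{j\text{ old}}w_j\exp(-ty_j\tanh y_j).$$
By Jensen's inequality, $P^+-P\ge-1-120T-2\theta$. Consequently
$$\Psi^+-\Psi\ge(-15T+60T+\theta)-\tfrac14(1+120T+2\theta)-15T\ge-\tfrac14.$$

Suppose next that $e^P<10S$. Choose $j$ with $|\tau-j|\le\frac12$. By (3) and (4), $y_j^+\ge720T-2880$, so
$$P^+\ge y_j^+-\log2-120(T+2)\ge600T-3121.$$
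Since $|P_\tau|\le120$, we also have $\xi^+-\xi\ge-135T$. Thus
$$\Psi^+-\Psi\ge-135T+\tfrac14\big(600T-3121-\log(10S)\big)-15T.$$
The terms in $T$ cancel, leaving an absolute constant. □

### 4.2 Two separations

**Theorem 8** *There are absolute constants $\kappa_0,h_0,c_0>0$ such that, for every $h\ge h_0$, the class $\mathcal P(\kappa_0,h)$ contains two smooth systems of equations with the following properties.*

*(a) On the first, every pathsearch method satisfies*
$$\|f(x^k)\|>\tfrac12\|f(x^0)\|\qquad\text{for all }k\le c_0h.\tag{5}$$

*(b) The second has dimension $O(h)$, and its function $f$ is strongly monotone. On it, (5) holds for every pathsearch method whose iterates satisfy $\|f(x^k)\|\le5\|f(x^0)\|$. Three full Newton steps solve it exactly.*

**Proof** Let $\rho\ge20$ and $x^0=F^{-1}(0,0,\rho)$. For both problems $K$, $L$ and $U$ will be absolute, so we can take $\rho$ to be an absolute multiple of $h$.

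Initially (4) holds and $\Psi\ge\rho-1$. The iterate $x^k$ is the end of a chain of at most $k$ Newton steps from $x^0$. Let $k\le\rho/(20C_0)$. As long as Lemma 7 applies along this chain, we have $\tau\ge0$ and $\Psi\ge0.9\rho$. Since $P\ge0$, it follows that
$$s\ge\Psi+15\tau\ge0.9\rho+15\tau.\tag{6}$$
For each problem we show that (6) implies the hypotheses of Lemma 7 at the current point. Then (6) holds along the whole chain by induction.

(a) Identify $(\tau,s)$ with $\zeta=\tau+is\in\mathbb C$. Let $\Theta$ act by
$$\zeta\mapsto e^{-i\ell(|\zeta|)}\zeta,$$
where $\ell$ is smooth, constant near $0$, and equal to $\log$ on $[1,\infty)$. This map preserves $|\zeta|$. Both it and its inverse have bounded first and second derivatives.

For $|\zeta|\ge1$, differentiation shows that its Newton direction is $-(1+i)\zeta$. Thus $d_\tau=s-\tau$ and $d_s=-s-\tau$, and (6) gives $d_\tau\ge0$ and $d_s\ge-15d_\tau$.

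A step multiplies $\|f\|$ by at most $1+LU$, so $\tau\le\|f\|\le(1+LU)^\rho\rho$. Since $LU$ does not depend on $m$, we may choose $m$ larger than this number. Now (5) follows from $\|f(x^0)\|=\rho$ and $\|f\|\ge s\ge0.9\rho$.

(b) Take $\Theta(\tau,y,s)=(\tau-\rho,y,s)$ and $m=\lceil\rho\rceil$. Then $\|f(x^0)\|=\sqrt2\rho$, so the restriction on the iterates gives $s\le7.5\rho$. By (6), $\tau\le\rho/2$. Hence
$$d_\tau=\rho-\tau\ge\rho/2,\qquad d_s=-s\ge-15d_\tau.$$
Again (5) follows, since $0.9>1/\sqrt2$.

By (3), the first full step gives $\tau=\rho$, the second gives $y=0$, and the third gives $s=0$.

It remains to arrange strong monotonicity. Substitute $v=b\tilde v$ and $\xi=b'\tilde\xi$. A linear change of variables preserves Newton steps and residuals. The Jacobian becomes block lower triangular, with diagonal $(1,bI,b')$. Its $(2,1)$, $(3,1)$ and $(3,2)$ blocks have norms at most $C$, $C$ and $Cb$, for an absolute $C\ge1$. Take $b=4C^2$ and $b'=2C^2(1+b)$. Applying $pq\le p^2/4+q^2$ to the three cross terms shows that the symmetric part of the Jacobian is at least $\frac12I$. □

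Part (b) separates the two relaxations used in [7]. Reference values alone, with any memory, keep the residual below the initial reference value. They therefore need $\Omega(h)$ iterations if that value is at most $5\|f(x^0)\|$. With $\bar n\ge2$ and a sufficiently large tolerance $\bar\Delta$, Algorithm PATH accepts the first two Newton points as d-steps and stops at the third. This gap has the largest possible order, since monotone damping always succeeds in $O(h)$ steps.

The dimension in part (a) is exponential in $h$ only because the residuals may grow exponentially. For methods whose residuals stay below $H\|f(x^0)\|$, dimension $O(Hh)$ suffices.

## 5 A lower bound for all methods

We build a map on $2^k$ variables from a binary tree of planar maps. The variables must be discovered one at a time. Each level of the tree doubles their number but multiplies the initial residual by only $2+9\eta$. The main task is to prevent the condition number from growing with $k$.

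### 5.1 A planar map

**Lemma 9** *There is an absolute $p\ge1$ with the following property. Let $0<\eta\le10^{-3}$, $Q=\eta^{-p}$ and $\lambda=2+9\eta$. Put $w(t)=1$ for $|t|\le1$ and $w(t)=Q$ otherwise. There is a smooth diffeomorphism $\mathcal T(a,b)=(s,y)$ of the plane, with second derivative bounded by $Q$, such that*
$$\mathcal T(a,b)=(a,b)\ \text{ if }|a|\le1,\ |b|\le\eta;\qquad |s-b|\le1+7\eta\ \text{ everywhere}.\tag{7}$$
*At every point, its derivative $(\dot a,\dot b)\mapsto(\dot s,\dot y)$ satisfies*
$$w(s/\lambda)\dot s^2+\frac{\dot y^2}{Q}\le w(a)\dot a^2+w(b)\dot b^2,\tag{8}$$
$$\frac{\dot s^2}{w(s/\lambda)}+Q\dot y^2\ge\frac{\dot a^2}{w(a)}+\frac{\dot b^2}{w(b)}.\tag{9}$$

**Proof** Write $X\lesssim Y$ if $X\le\eta^{-q}Y$ for an absolute $q$. All auxiliary functions below are chosen with first and second derivatives $\lesssim1$. We construct an odd map, first on a square, then on a strip, and then on the plane.

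*Step 1: the square $|a|,|b|\le1+\eta$.* Let $\mu$ be smooth, even and convex, with $\mu=0$ on $[-\eta,\eta]$ and $\mu'=1/\eta$ on $[2\eta,\infty)$. Then
$$(|y|-2\eta)/\eta\le\mu(y)\le|y|/\eta.$$
Put $\nu=\sqrt{1+\mu^2}$ and $\varrho=1+2\eta$. Define $y=y_0(a,b)$ and $s_0(a,b)$ by
$$b=y+\mu(y)(a+\varrho\operatorname{sgn}y),$$
$$s_0=(a+\varrho\operatorname{sgn}y)\nu(y)-\varrho\operatorname{sgn}y+\int_0^y\frac\mu\nu.$$
The right side of the first equation has $y$-derivative
$$D=1+|\mu'(y)|(\varrho+a\operatorname{sgn}y)\in[1,4/\eta].$$
So $(s_0,y_0)$ is smooth and odd, and it equals $(a,b)$ for $|b|\le\eta$. Also $|y_0|\le|b|$, and hence $\mu(y_0)\le2/\eta$. Differentiation gives
$$\nabla s_0=(1,\mu)/\nu,\qquad\nabla y_0=(-\mu,1)/D.\tag{10}$$

For $y\ge0$,
$$s_0-b=(a+\varrho)(\nu-\mu)-\varrho-\int_0^y(1-\mu/\nu).$$
Here $0<\nu-\mu\le1$, and the integral lies in $[0,3\eta]$. By symmetry, $|s_0-b|\le1+5\eta$ on the square. Finally, $|b|\le2\eta+(\eta+2\varrho)\mu$, so
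$$\mu\ge1/3\quad\text{when }|b|\ge1.\tag{11}$$

*Step 2: the strip $|b|\le1+\eta$.* Let $\sigma$ be smooth and odd, with $\sigma(t)=t$ on $[-1,1]$, $0\le\sigma'\le1$, and $\sigma'=0$ on $[1+\eta,\infty)$. Let $\psi$ be smooth and nonincreasing, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. For $a\ge0$, put
$$\varepsilon=\eta^3,\qquad\omega=a-\sigma(a),\qquad E=e^{-\varepsilon\omega},\qquad\chi=E^2\big(\varepsilon+(1-\varepsilon)\psi(\omega)\big).$$
Evaluate $s_0,y_0,\mu,\nu,D$ at $(\sigma(a),b)$, and let $u=1+5\eta+b-s_0\in[0,3]$. Define
$$s_1=b+1+5\eta-\chi u+\eta(2-e^{-\omega}-E),\qquad y_1=Ey_0-2\varepsilon\omega.$$
These agree with $s_0,y_0$ for $a\le1$, and we extend them to $a<0$ by oddness. We have $|s_1-b|\le1+7\eta$.

Dropping the index $1$, the derivatives for $a\ge0$ are
$$\begin{aligned}
s_a&=-\chi'u+\chi\sigma'/\nu+\eta\omega'(e^{-\omega}+\varepsilon E),& 1-s_b&=\chi(1-\mu/\nu),\\
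-y_a&=E\sigma'\mu/D+\varepsilon\omega'(2+Ey_0),& y_b&=E/D.
\end{aligned}$$
All four expressions are nonnegative, because $\chi'\le0$ and $\frac12\le2+Ey_0\le4$. Also $s_b\ge0$, and
$$s_a\lesssim E,\qquad y_b\le E,\qquad1-s_b\gtrsim E^2.\tag{12}$$

Let $\Gamma=s_ay_b-(1-s_b)|y_a|$. Substitution gives
$$\Gamma\ge\frac ED\Big[\chi\sigma'(\nu-\mu)+\eta\omega'(e^{-\omega}+\varepsilon E)\Big]-4\chi\varepsilon\omega'.$$
If $\omega\le1$, the terms containing $\omega'$ total at least $(\eta^2/24-4\varepsilon)\omega'$, so $\Gamma\gtrsim\sigma'+\omega'=1$. If $\omega\ge1$, then $\omega'=1$ and $\chi=\varepsilon E^2$, so $\Gamma\ge\varepsilon E^2(\eta^2/4-4\varepsilon)$. In both cases the Jacobian $J_1$ satisfies
$$\Gamma\gtrsim E^2,\qquad\det J_1=\Gamma+|y_a|\gtrsim1.\tag{13}$$
By (11), we also have $|y_a|\gtrsim1$ when $|b|\ge1$.

*Step 3: the plane.* Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1+\eta]$ and to $1$ on $[1+2\eta,\infty)$. For $b\ge0$, set
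$$s=b+(1-\beta(b))\big[s_1(a,\sigma(b))-\sigma(b)\big]+\beta(b)(1+7\eta),\qquad y=y_1(a,\sigma(b)).$$
This agrees with $(s_1,y_1)$ for $b\le1$. Its odd extension is $\mathcal T$. It satisfies (7), and its first and second derivatives are $\lesssim1$.

Let $J$ be its Jacobian. For $1\le b\le1+\eta$,
$$\det J=\sigma'(b)\det J_1+(1-\sigma'(b))|y_a|.\tag{14}$$
For $b\ge1+\eta$, we have $y_b=0$ and $s_b\ge1$, so $\det J\ge|y_a|$. Thus $\det J\gtrsim1$ everywhere, and $\mathcal T$ is a diffeomorphism by Hadamard's theorem.

*Step 4: the weighted inequalities.* Let $H$ be either of
$$J=\begin{pmatrix}s_a&s_b\\y_a&y_b\end{pmatrix},\qquad J^{-\top}=\frac1{\det J}\begin{pmatrix}y_b&-y_a\\-s_b&s_a\end{pmatrix}.$$
There is a number $M$, with $1\le M\lesssim1$, that bounds the entries of $H$ and for which the following hold.

(i) If $|a|,|b|\le1$, the first row of $H$ is a unit vector orthogonal to the second. This follows from (10).

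(ii) If $|a|>1\ge|b|$, then $H_{11}^2+H_{22}^2\le M(1-H_{12}^2)$. For $J$, use (12). For $J^{-\top}$, use (12), (13) and $1-H_{12}=\Gamma/\det J$.

(iii) If $|b|>1\ge|a|$, then $H_{12}^2+H_{21}^2\le M(1-H_{11}^2)$. Indeed, (10), (11) and (14) give $0\le H_{11}\le1/\nu\le3/\sqrt{10}$ for both matrices.

(iv) If $|s|>\lambda$, then $|b|>1+2\eta$ by (7). Hence $H_{11}=H_{22}=0$ and $H_{12}=1$.

Choose $p$ so that $Q\ge5M^2$ and $Q$ bounds the second derivative of $\mathcal T$. We claim that (8) holds with $(\dot s,\dot y)^\top=H(\dot a,\dot b)^\top$.

The claim is immediate in cases (i) and (iv). So assume $|s|\le\lambda$. If $|a|,|b|>1$, it follows from the bound on the entries. In case (ii), put $\delta=1-H_{12}^2\in[0,1]$. Then
$$\dot s^2\le(1-\delta/2)\dot b^2+3M\dot a^2,\qquad\dot y^2/Q\le\dot a^2+\delta\dot b^2/2.$$
The sum is at most $Q\dot a^2+\dot b^2$. Case (iii) is symmetric.

Put $D_{\rm in}=\operatorname{diag}(w(a),w(b))$ and $D_{\rm out}=\operatorname{diag}(w(s/\lambda),1/Q)$. We have shown that
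$$\|D_{\rm out}^{1/2}HD_{\rm in}^{-1/2}\|\le1.$$
For $H=J$ this is (8). For $H=J^{-\top}$, transposition gives (9). □

### 5.2 A long chain of bounded condition number

Put $\mathcal T_k(\cdot)=\lambda^{k-1}\mathcal T(\cdot/\lambda^{k-1})$. Define diffeomorphisms $\Phi_k$ of $\mathbb R^N$, $N=2^k$, starting from the identity $\Phi_0$. Split $x=(x',x'')$ into halves and write
$$\Phi_{k-1}(x')=(a,Y'),\qquad\Phi_{k-1}(x'')=(b,Y''),$$
where $a$ and $b$ are the first coordinates. Then set
$$\Phi_k(x)=(s,Y',y,Y''),\qquad(s,y)=\mathcal T_k(a,b).$$
Let $\Xi_k(x)=\Phi_k(x)-x$, and let $\Pi_j$ set all coordinates after the $j$th to zero.

**Lemma 10** *For every $k\ge0$:*

*(a) $\|\nabla\Phi_k\|\le Q$ and $\|\nabla\Phi_k^{-1}\|\le Q$.*

*(b) $\nabla\Phi_k$ is Lipschitz of modulus $2Q^4$.*

*(c) If $|x_N|\le1$, the first coordinate $s$ of $\Phi_k(x)$ satisfies $|s|\le\lambda^k$. If $\|x\|_\infty\le\eta$, then $\Phi_k(x)=x$.*

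*(d) If $1\le j\le N$ and $|x_i|\le\eta$ for all $i\ge j$, then $\Xi_k(x)=\Pi_j\Xi_k(\Pi_jx)$.*

**Proof** (a) Write $\Phi_k=(s,Y)$. We claim that
$$w(s/\lambda^k)\dot s^2+\frac{\|\dot Y\|^2}Q\le Q\|\dot x\|^2,\qquad
\frac{\dot s^2}{w(s/\lambda^k)}+Q\|\dot Y\|^2\ge\frac{\|\dot x\|^2}Q.$$
For $k=0$ these hold because $w\le Q$. For the induction step, add the inequalities for the two halves and apply (8) and (9). Since $w\ge1$, they imply (a).

(b) Write $\Phi_k=\Lambda_k\circ\dots\circ\Lambda_1$, where $\Lambda_i$ applies $\mathcal T_i$ to disjoint pairs of coordinates. The second derivative of $\Lambda_i$ has norm at most $Q\lambda^{1-i}$.

The layers before $\Lambda_i$ form a direct sum of copies of $\Phi_{i-1}$. The layers after it act as a rescaled $\Phi_{k-i}$ on some coordinates and as the identity on the others. By (a), both compositions have derivative bounded by $Q$. The chain rule therefore bounds the second derivative of $\Phi_k$ by $\sum_iQ^4\lambda^{1-i}\le2Q^4$.

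(c) Both statements follow from (7) by induction.

(d) We use induction; note that $\Pi_jx$ also satisfies the hypothesis.

If $j\le N/2$, then (c) gives $\Phi_{k-1}(x'')=x''$ and $|a|\le\lambda^{k-1}$. By (7), $\mathcal T_k(a,b)=(a,b)$. Hence $\Xi_k(x)=(\Xi_{k-1}(x'),0)$, and likewise for $\Pi_jx$. The induction hypothesis gives the claim.

If $j>N/2$, the induction hypothesis shows that $\Xi_{k-1}(x'')$ is supported on its first $j-N/2$ coordinates and is unchanged when $x$ is replaced by $\Pi_jx$. This replacement also leaves $x'$ and $x_1''$ unchanged. It therefore leaves $a,b,Y',s,y$ unchanged, and the claim follows. □

### 5.3 The optimal exponent

**Theorem 11** *There are absolute constants $\kappa_1,c>0$ such that the following holds for $\kappa\ge\kappa_1$ and $h\ge6\kappa^3$. For every deterministic method, $\mathcal P(\kappa,h)$ contains a smooth system of equations, of dimension at most $h$, on which the first*
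$$\frac12\Big(\frac h{6\kappa^3}\Big)^{1-\kappa^{-c}}$$
*evaluation points all satisfy $\|f(x)\|>\frac12\|f(x^0)\|$. This remains true if an evaluation returns derivatives of every order.*

**Proof** Choose $\eta$ so that $Q=\sqrt\kappa$. For large $\kappa_1$, this gives $\eta\le10^{-3}$. Let
$$k=\lfloor\log_\lambda(h/6\kappa^3)\rfloor,\qquad N=2^k,\qquad n=2N.$$
For an $n\times N$ matrix $V$ with orthonormal columns $v_1,\dots,v_N$, put
$$f(x)=x+V\,\Xi_k(V^\top x)-3\lambda^kv_1,\qquad x^0=0.$$
Up to a rotation and a constant, $f$ is the direct sum of $\Phi_k$ and an identity. By Lemma 10 we may take $L=U=Q$ and $K=2Q^4$. Then $LU=\kappa$ and $KL^2\|f(0)\|=6\kappa^3\lambda^k\le h$.

We choose $V$ while the method runs. When it presents its $j$th point $q^j$, with $j\le N$, choose a unit vector $v_j$ orthogonal to $q^1,\dots,q^j$ and $v_1,\dots,v_{j-1}$. Answer with the value and derivatives of
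$$f^{(j)}(x)=x+V\Pi_j\Xi_k(\Pi_jV^\top x)-3\lambda^kv_1,$$
which involves only $v_1,\dots,v_j$.

For the final $V$, we have $v_i^\top q^j=0$ whenever $i\ge j$. By Lemma 10(d), $f=f^{(j)}$ near $q^j$, so all answers are correct. Since $v_N^\top q^j=0$, Lemma 10(c) gives $v_1^\top f(q^j)\le-2\lambda^k$. Thus $\|f(q^j)\|\ge\frac23\|f(0)\|$ for all $j\le N$.

Finally, $N\ge\frac12(h/6\kappa^3)^{1/\log_2\lambda}$ and
$$1/\log_2\lambda\ge1-8\eta\ge1-\sqrt\eta=1-\kappa^{-1/(4p)}.$$
Take $c=1/(4p)$. □

Let $\mathcal N(\kappa,h)$ be the least number of evaluations within which a deterministic method can guarantee to halve the residual on $\mathcal P(\kappa,h)$. Running NEST and then one full Newton step halves it. Theorems 6 and 11 therefore give the following.

**Corollary 12** *For every $\kappa\ge\kappa_1$,*
$$1-\kappa^{-c}\ \le\ \liminf_{h\to\infty}\frac{\log\mathcal N(\kappa,h)}{\log h}\ \le\ \limsup_{h\to\infty}\frac{\log\mathcal N(\kappa,h)}{\log h}\ \le\ 1-\frac1{250\kappa^2}.$$

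## 6 Conclusion

For globally regular problems with a sufficiently large fixed condition number, the best dimension-free bound for pathsearch damping is $\Theta(h)$. The watchdog of [7] can reduce this cost to a constant on problems where every monotone pathsearch pays it in full, but no step length rule improves the worst case. Nesting the watchdog and applying it to extrapolated points lowers the exponent. The saving is inverse polynomial in $\kappa$, as is the best saving available to any deterministic method.

The constants in our bounds are large, and we make no claim about practical running times. Two questions remain open. The first is the exact power of $\kappa$ in Corollary 12. The second is whether a method that extrapolates can obtain the same saving while keeping its residuals monotone.
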